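# An Asymptotically Tight Bound on the Number of 2-Cycles in Decompositions of Fractional Cycle Covers with Small Entries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that every doubly stochastic $n\times n$ matrix with zero diagonal and entries at most $1/d$ is a convex combination of cycle covers that contain, on average, at most $(1+O(d^{-1/4}))\,n/d^2$ cycles of length two. In particular, every $d$-regular directed graph without loops and parallel edges has a cycle cover with at most this many 2-cycles. For $d\ge3$, there are such matrices that satisfy all blossom inequalities and force $n/(d^2+1)$ cycles of length two. This determines, asymptotically in $d$, the additive loss of rounding such a fractional solution of the maximum 3-cycle cover problem. The rounding is deterministic and runs in polynomial time.

*Key words:* Cycle cover, Birkhoff–von Neumann decomposition, regular digraph, blossom inequalities, rounding.

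## 1 Introduction

Several approximation algorithms for directed tour problems solve a linear program, write the solution as a convex combination of cycle covers, and then repair the short cycles. Cycles of length two are the most expensive ones to repair. A fractional solution usually has many decompositions, and they can behave very differently. For example, the uniform solution on a complete directed graph with an even number $n\ge4$ of nodes has one decomposition that consists entirely of 2-cycles and another that has none. In this paper, we ask how few 2-cycles the *best* decomposition has.

More formally, let $V$ be a set of $n\ge 3$ nodes. A *cycle cover* is a set of node-disjoint directed cycles of length at least two that covers $V$. We write $t(C)$ for the number of 2-cycles of a cycle cover $C$. If $t(C)=0$, then $C$ is a *3-cycle cover*. Max-3-DCC is the problem of finding a 3-cycle cover of maximum weight in the complete directed graph on $V$ with nonnegative edge weights $w$.

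A *fractional cycle cover* is a nonnegative matrix $y=(y_{u,v})$ with zero diagonal whose rows and columns sum to one. Its *support* is the set of edges with a positive entry, and its weight is $w(y)=\sum w(u,v)y_{u,v}$. A *decomposition* of $y$ is a random cycle cover that contains each edge $(u,v)$ with probability $y_{u,v}$. One always exists by the Birkhoff–von Neumann theorem.

A directed graph is *$d$-regular* if it has no loops or parallel edges and all indegrees and outdegrees are $d$. It may contain 2-cycles. Its adjacency matrix divided by $d$ is a fractional cycle cover.

### 1.1 Previous Results

Max-3-DCC is APX-hard [4]. Kaplan et al. [9] give a $\frac23$-approximation algorithm, and Bläser, Ram, and Sviridenko [5] achieve $\frac34$. The latter optimize over the fractional cycle covers for which $x_{\{u,v\}}=y_{u,v}+y_{v,u}$ satisfies $x\le1$ and the blossom inequalities

$$x(\delta(W)\setminus F)-x(F)\ge 1-|F|\qquad\text{for all }W\subseteq V,\ F\subseteq\delta(W),\ |F|\text{ odd}.\tag{1}$$

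Here $\delta(W)$ is the set of pairs with exactly one node in $W$. They take an arbitrary decomposition of the solution, and their analysis is governed by the weight $W_2$ that it places on 2-cycles.

Before decomposing, they shift mass between oppositely directed cycles until the 2-cycles of the support form a forest. If all entries are at most $1/d$, a randomized version of this step gives a decomposition with at most $n/d$ cycles of length two on average.

Christoph et al. [6] show that a uniformly random cycle cover of a $d$-regular directed graph has $O(n\log d/d)$ cycles in expectation. Neither uniform sampling nor a bound on the total number of cycles can get below the order $n/d$. On disjoint complete graphs with $d+1$ nodes, every cover has at least $n/(d+1)$ cycles, and a uniformly random one has about $n/(2d)$ cycles of length two.

For undirected regular graphs, the existence of a 2-factor is governed by parity and bridges; see, for instance, Hanson, Loten, and Toft [8]. We are not aware of a bound of smaller order than $n/d$ on the number of 2-cycles in the directed case.

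### 1.2 Our Results

We show that the correct order is $n/d^2$, and we determine the leading constant. If all entries of $y$ are at most $1/d$, then $y$ has a decomposition with

$$\mathbb E\,t(C)\le \bigl(1+O(d^{-1/4})\bigr)\frac{n}{d^2}$$

(Theorem 6). The implied constant is absolute, so $d$ need not grow with $n$. For every $d\ge3$, we construct $d$-regular graphs whose uniform solution satisfies (1) and in which every cycle cover has at least $n/(d^2+1)$ cycles of length two (Theorem 7). Thus the blossom inequalities do not improve even the leading constant.

For Max-3-DCC with weights in $[0,1]$, we round a solution with entries at most $1/d$ at an additive loss of $(1+O(d^{-1/4}))n/d^2+1$ (Theorem 9). This is asymptotically optimal. We do not improve the worst-case ratio $\frac34$ for arbitrary instances. Our constants are not optimized, and the upper bounds are informative only for large $d$.

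The main tool applies to every fractional cycle cover. It reduces the number of 2-cycles in the support from the $n-1$ of a forest to $O(\sum y_{u,v}^2)$ in expectation (Theorem 3). We move along directions in which a quadratic potential is concave, and we show that such a direction exists until the number of 2-cycles is comparable to the number of singular values close to one.

The two-sided moves come from pipage and dependent rounding [1,7]. Finding a direction by counting equations is the method of Beck and Fiala [3], and bounding the number of large eigenvalues by a trace is standard; see [2]. The first stage in Section 3 is a randomized form of the normalization in [5].

## 2 The Decomposition Technique

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix. The singular values of $z$ are $s_1(z)\ge\dots\ge s_n(z)$. They are at most one if $z$ is doubly stochastic. A *line* of a matrix is a row or a column. We denote row $u$ by $u^+$ and column $v$ by $v^-$.

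Let $z$ be a fractional cycle cover. An edge $(u,v)$ of its support is *paired* if $z_{v,u}>0$, and *free* otherwise. Let $H(z)$ be the undirected graph of all $\{u,v\}$ for which $(u,v)$ is paired, and let $k(z)$ be its number of edges. Every decomposition of $z$ satisfies

$$\mathbb E\,t(C)\le\sum_{\{u,v\}\in H(z)}\min\{z_{u,v},z_{v,u}\}.\tag{2}$$

We will therefore make $H(z)$ small without increasing the sums $z_{u,v}+z_{v,u}$ on its edges.

A matrix $\xi$ is a *direction* at $z$ if it vanishes outside the support of $z$, all its line sums are zero, and $\xi_{u,v}=-\xi_{v,u}$ for all paired edges. Let

$$q(\xi)=\|\xi\|^2+3\sum_{\{u,v\}}\xi_{u,v}\xi_{v,u}.$$

We call $z$ *stable* if $q(\xi)>0$ for every direction $\xi\ne0$ at $z$. For a fixed starting point $y$, we use the potential

$$\Phi_y(z)=\|z-y\|^2+3\sum_{\{u,v\}}z_{u,v}z_{v,u}.$$

The function $\lambda\mapsto\Phi_y(z+\lambda\xi)$ is a quadratic polynomial whose coefficient of $\lambda^2$ is $q(\xi)$.

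**Lemma 1** *For every fractional cycle cover $y$, there is a random stable fractional cycle cover $z$ such that*

1. *$\mathbb E\,z=y$, and the support of $z$ is contained in that of $y$,*
2. *$z_{u,v}+z_{v,u}=y_{u,v}+y_{v,u}$ for all $\{u,v\}\in H(z)$, and*
3. *$\mathbb E\,\Phi_y(z)\le 3\sum_{\{u,v\}}y_{u,v}y_{v,u}$.*

*It is obtained in at most $n^2$ steps with two outcomes each. For rational $y$, every step can be computed in polynomial time.*

**PROOF.** Start with $z=y$. While $z$ is not stable, choose a direction $\xi\neq0$ with $q(\xi)\le0$. It has entries of both signs and vanishes outside the support. Hence there are largest numbers $\lambda_1,\lambda_2>0$ such that $z+\lambda_1\xi$ and $z-\lambda_2\xi$ are nonnegative. Move to the first point with probability $\lambda_2/(\lambda_1+\lambda_2)$ and to the second one otherwise.

This step preserves the expectation of $z$. It does not increase the expectation of $\Phi_y$, which is concave along the segment. It preserves the sums on the edges of $H(z)$, and the support becomes strictly smaller. The three properties and the bound on the number of steps follow.

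The directions form a rational subspace that depends only on the support. Symmetric Gaussian elimination decides whether $q$ is positive definite on this subspace. If it is not, the elimination yields an integral $\xi\ne0$ with $q(\xi)\le 0$, whose bit size is polynomial in $n$. Each step multiplies the common denominator of $z$ by the absolute value of one entry of $\xi$. Thus all numbers keep polynomial size. □

The next lemma is the core of the paper.

**Lemma 2** *Let $z$ be stable. Let $0<\eta<1$, $D>4$, and $\rho>0$ satisfy $32D\rho\le\eta^2$. Let $r$ be the number of singular values of $z$ larger than $1-\eta$, and let $h$ be the number of lines of $z$ with squared norm larger than $\rho$. Then*

$$\Bigl(1-\frac4D\Bigr)k(z)\le r+h .$$

**PROOF.** Let $k=k(z)$. Call a line *bad* if its squared norm exceeds $\rho$ or its node has more than $D$ neighbors in $H(z)$. All other lines are *good*. At most $2k/D$ nodes have more than $D$ neighbors, so at most $h+4k/D$ lines are bad. We assume $k>r+h+4k/D$ and construct a direction that contradicts stability.

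Consider the symmetric matrix

$$M=\begin{pmatrix}0&z\\ z^{T}&0\end{pmatrix},$$

indexed by the $2n$ lines. Its eigenvalues are $\pm s_i(z)$, so exactly $r$ of them exceed $1-\eta$.

Introduce an unknown $p(\ell)$ for every line $\ell$ and an unknown $\tau_e$ for every edge $e$ of $H(z)$. Order the two ends of each such edge arbitrarily. Define $\xi$ by

$$\begin{aligned}
\xi_{u,v}&=z_{u,v}\bigl(p(u^+)-p(v^-)\bigr) &&\text{if $(u,v)$ is free,}\\
\xi_{u,v}&=\tau_e,\quad \xi_{v,u}=-\tau_e &&\text{if $e\in H(z)$ has the ordered ends $u,v$,}
\end{aligned}$$

and let all other entries be zero. We impose the following homogeneous linear equations:

- all $2n$ line sums of $\xi$ are zero;
- $p$ is orthogonal to the eigenvectors of $M$ with eigenvalue larger than $1-\eta$;
- $p(\ell)=0$ for every bad line $\ell$.

There are $2n+k$ unknowns and fewer than $2n+k$ equations. Fix a solution $(p,\tau)\ne0$. The corresponding $\xi$ is a direction at $z$. We estimate

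$$\mathcal E=\sum_{(u,v)\text{ free}}z_{u,v}\bigl(p(u^+)-p(v^-)\bigr)^2$$

from both sides.

Since $z$ is doubly stochastic, the same sum over *all* edges equals $\|p\|^2-p^TMp$. By the orthogonality conditions, this is at least $\eta\|p\|^2$. Let $\mu(\ell)$ be the sum of the entries of $z$ on the paired edges of line $\ell$. A good line has at most $D$ paired edges, so the Cauchy–Schwarz inequality gives $\mu(\ell)\le\sqrt{D\rho}\le\eta/4$. Since $p$ vanishes on bad lines, the paired edges contribute at most

$$2\sum_\ell\mu(\ell)p(\ell)^2\le\frac\eta2\|p\|^2 .$$

Consequently,

$$\mathcal E\ge\frac\eta2\|p\|^2.\tag{3}$$

Next, let $\sigma(\ell)$ be the sum of the entries of $\xi$ on the paired edges of line $\ell$. The free edges of that line sum to $-\sigma(\ell)$. Hence

$$\mathcal E=\sum_{(u,v)\text{ free}}\xi_{u,v}\bigl(p(u^+)-p(v^-)\bigr)=-\sum_u p(u^+)\sigma(u^+)+\sum_v p(v^-)\sigma(v^-).$$

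Only good lines contribute to the right-hand side. For a good line of the node $v$, we have $\sigma(\ell)^2\le D\sum_{e\ni v}\tau_e^2$. Every edge of $H(z)$ meets four lines, so $\sum_{\ell\text{ good}}\sigma(\ell)^2\le4D\|\tau\|^2$. It follows that

$$\mathcal E\le2\sqrt D\,\|p\|\,\|\tau\|.\tag{4}$$

By (3) and (4), $\|p\|\le4\sqrt D\,\|\tau\|/\eta$. In particular, $\tau\ne0$ and therefore $\xi\ne0$. Using once more that $p$ vanishes on bad lines, we obtain

$$\sum_{(u,v)\text{ free}}\xi_{u,v}^2\le2\sum_{u,v}z_{u,v}^2\bigl(p(u^+)^2+p(v^-)^2\bigr)\le2\rho\|p\|^2\le\frac{32D\rho}{\eta^2}\|\tau\|^2\le\|\tau\|^2 .$$

Thus

$$q(\xi)=\sum_{(u,v)\text{ free}}\xi_{u,v}^2+2\|\tau\|^2-3\|\tau\|^2\le0,$$

a contradiction. □

A first choice of parameters gives a bound for all fractional cycle covers.

**Theorem 3** *For every fractional cycle cover $y$, the random matrix $z$ of Lemma 1 satisfies $\mathbb E\,k(z)=O(\|y\|^2)$. Consequently, $y$ has a decomposition with*

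$$\mathbb E\,t(C)=O\Bigl(\|y\|^2\cdot\max_{u,v}y_{u,v}\Bigr).$$

*The implied constants are absolute.*

**PROOF.** Apply Lemma 2 with $\eta=\frac12$, $D=8$, and $\rho=2^{-10}$. The squared singular values of $z$ sum to $\|z\|^2$, and the squared norms of its lines sum to $2\|z\|^2$. Hence $r\le4\|z\|^2$ and $h\le2048\|z\|^2$, which gives $k(z)\le4104\|z\|^2$. By Lemma 1,

$$\mathbb E\|z\|^2=\|y\|^2+\mathbb E\|z-y\|^2\le\|y\|^2+3\sum_{\{u,v\}}y_{u,v}y_{v,u}\le\tfrac52\|y\|^2 .$$

This proves the first claim.

Now draw $z$, and then draw a cycle cover from any decomposition of $z$. The result is a decomposition of $y$. By property 2 of Lemma 1, every term in (2) is at most the largest entry of $y$. □

## 3 Solutions with Small Entries

If all entries of $y$ are at most $1/d$, then $\|y\|^2\le n/d$, and Theorem 3 already gives $O(n/d^2)$. To get the leading constant, we control

$$S(y)=\sum_i s_i(y)^4=\operatorname{tr}\bigl((yy^T)^2\bigr).$$

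We first remove most 2-cycles in a way that hardly increases $S$. After that, the process of Lemma 1 has to move only a short distance.

Let $G$ be a $d$-regular directed graph, and let $y$ be its adjacency matrix divided by $d$. Partition the edges of $H(y)$ into simple cycles and a forest. Orient every cycle by an independent fair coin. On each cycle, give the value $2/d$ to the edges that follow the orientation and the value $0$ to their reverses. Leave all other entries unchanged, and call the resulting matrix $Y$.

Then $Y$ is a fractional cycle cover with entries at most $2/d$, and $\mathbb E\,Y=y$. The graph $H(Y)$ is the forest, and all paired edges have the value $1/d$. In particular,

$$\Phi_Y(Y)\le 3n/d^2.\tag{5}$$

**Lemma 4** $\ \mathbb E\,S(Y)\le n/d+136\,n/d^2$.

**PROOF.** We have

$$S(Y)=\sum_{u,u',v,v'}Y_{u,v}Y_{u',v}Y_{u',v'}Y_{u,v'} .$$

Every line of $Y$ has squared norm at most $2/d$. So the terms with $u=u'$ sum to at most $4n/d^2$, and so do the terms with $v=v'$.

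Every other nonzero term involves four distinct nodes and four edges of $G$. Call such a term *dependent* if two of its four underlying undirected edges lie on the same cycle of the partition. If a term is not dependent, its factors are independent, and its expectation is the corresponding term of $S(y)$. These terms contribute at most $S(y)\le\|y\|^2=n/d$.

It remains to count the dependent terms. Fix which two of the four edges share a cycle. There are at most $nd$ choices for the first of them, and it determines the cycle.

- Suppose the two edges have a common node. Then the second edge is determined, and there are at most $d$ choices for the fourth node.
- Suppose they are disjoint, say $(u,v)$ and $(u',v')$. There are at most $d$ choices for $v'$, since $(u,v')$ is an edge of $G$. The node $u'$ is one of the at most two neighbors of $v'$ on the cycle.

Four of the six possibilities are of the first kind and two are of the second kind. Hence there are at most $8nd^2$ dependent terms. Each is at most $16/d^4$, so together they contribute at most $128n/d^2$. □

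For $d\ge d_0:=256\cdot5^4$, let

$$m=\bigl\lfloor(d/256)^{1/4}\bigr\rfloor\ge5,\qquad a=\frac1{(1-4/m)(1-2/m)^4},\qquad b=\frac{257\,m^3}{1-4/m}.$$

**Lemma 5** *Let $d\ge d_0$. For every outcome $Y$ and every stable $z$,*

$$k(z)\le a\,S(Y)+b\,\Phi_Y(z).$$

**PROOF.** Apply Lemma 2 with $\eta=1/m$, $D=m$, and $\rho=1/(32m^3)$. Let $\Delta=\|z-Y\|^2\le\Phi_Y(z)$.

If $s_i(z)>1-1/m$, then $s_i(Y)>1-2/m$ or $s_i(z)-s_i(Y)>1/m$. Mirsky's inequality [10] states that $\sum_i(s_i(z)-s_i(Y))^2\le\|z-Y\|^2$. Therefore

$$r\le\frac{S(Y)}{(1-2/m)^4}+m^2\Delta .$$

Since $m^3\le d/256$, every line of $Y$ has squared norm at most $2/d\le\rho/4$. A line of $z$ with norm larger than $\sqrt\rho$ thus has distance at least $\sqrt\rho/2$ from the same line of $Y$. The squared distances of all lines sum to $2\Delta$, so

$$h\le8\Delta/\rho=256\,m^3\Delta .$$

Substituting both bounds into Lemma 2 proves the claim. □

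Define

$$\beta_d=\frac1d\left(a\Bigl(\frac1d+\frac{136}{d^2}\Bigr)+\frac{3b}{d^2}\right)\quad\text{for }d\ge d_0,\qquad\beta_d=\frac12\quad\text{for }d<d_0 .$$

We have $a=1+O(1/m)$ and $b/d=O(1/m)$. Hence

$$\beta_d=\bigl(1+O(d^{-1/4})\bigr)/d^2 .$$

**Theorem 6** *Let $d$ be a positive integer. Every fractional cycle cover with entries at most $1/d$ has a decomposition with*

$$\mathbb E\,t(C)\le\beta_d\,n=\bigl(1+O(d^{-1/4})\bigr)\frac n{d^2}.$$

*In particular, every $d$-regular directed graph has a cycle cover with at most $\beta_d n$ cycles of length two.*

**PROOF.** For $d<d_0$ the claim is trivial, since $t(C)\le n/2$. Let $d\ge d_0$, and let $y$ be the given matrix.

The matrix $dy$ lies in the polytope of matrices with entries in $[0,1]$, line sums $d$, and zeros outside the support of $y$. This polytope is integral [12, Chapter 21]. So $dy$ is a convex combination of adjacency matrices of $d$-regular graphs, and it suffices to treat one such graph.

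Draw $Y$ as above, and apply Lemma 1 to $Y$ to obtain $z$. By Lemmas 4 and 5 and by (5),

$$\mathbb E\,k(z)\le a\Bigl(\frac nd+\frac{136\,n}{d^2}\Bigr)+\frac{3bn}{d^2}=d\,\beta_d\,n .$$

On every edge of $H(z)$ we have $z_{u,v}+z_{v,u}=2/d$. By (2), any decomposition of $z$ has at most $k(z)/d$ cycles of length two in expectation. □

We now show that the leading constant cannot be improved. For $d=2$, the construction below gives a half-integral example on five nodes, similar to the one that Mnich and Mömke [11] use for tours.

**Theorem 7** *Let $d\ge3$, and let $n$ be a multiple of $d^2+1$. There is a $d$-regular directed graph on $n$ nodes in which every cycle cover has at least $n/(d^2+1)$ cycles of length two. Moreover, for its uniform fractional cycle cover, the vector $x$ satisfies $x\le1$ and all blossom inequalities (1).*

**PROOF.** We take disjoint copies of the following graph $G_d$. It has a node $c$ and, for every $i\in\mathbb Z_d$, a node $u_i$ and a set $U_i$ of $d-1$ further nodes. Its edges are

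- $(c,u_i)$ and $(u_i,c)$ for all $i$, and
- all edges from $U_i\cup\{u_i\}$ to $U_{i+1}\cup\{u_i\}$ for all $i$, except for the loop at $u_i$.

This graph is $d$-regular and has $d^2+1$ nodes.

Consider a cycle cover of $G_d$, and let $u_i$ be the successor of $c$. The $d$ nodes of $U_i\cup\{u_i\}$ must then have their successors in $U_{i+1}\cup\{c\}$. This set also has $d$ elements, so one of these successors is $c$. Among the $d$ nodes, only $u_i$ has an edge to $c$. Thus $c$ and $u_i$ form a 2-cycle.

Next, we have $x\le2/d\le2/3$. If $|F|\ge3$, the left-hand side of (1) is therefore at least $-\frac23|F|\ge1-|F|$.

Let $F=\{e\}$. We have to show $x(\delta(W)\setminus\{e\})\ge x_e$, which is trivial if $x_e=0$. By regularity, the total number of directed edges that enter or leave $W$ is even. This settles the case $x_e=1/d$. If $x_e=2/d$, then $e=\{c,u_i\}$ in some copy. This edge lies on the undirected cycle $c,u_i,v,u_{i+1}$ for any $v\in U_{i+1}$. So some other edge crosses the cut, and by parity at least two do. □

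The example also explains why Theorem 6 counts 2-cycles instead of bounding the fraction of the weight on them. If only the edges at $c$ have positive weight, then every decomposition places all its weight on 2-cycles.

## 4 Maximum 3-Cycle Cover

Throughout this section, $y$ is a given rational fractional cycle cover with entries at most $1/d$. We first derandomize Theorem 6.

**Lemma 8** *For any rational weights $w$, we can deterministically compute in polynomial time a cycle cover $C$ in the support of $y$ with*

$$w(C)-t(C)\ge w(y)-\beta_d\,n .$$

**PROOF.** For $d<d_0$, take a cycle cover of maximum weight in the support. Otherwise, we proceed in four stages.

First, compute a spanning $d$-regular subgraph $G$ of the support with maximum weight. This is a minimum cost flow problem. By the integrality used in Theorem 6, $w(G)/d\ge w(y)$.

Second, orient the cycles one at a time by the method of conditional expectations, applied to $w(Y)-\frac adS(Y)$. These expectations can be computed in polynomial time, because $S(Y)$ is a sum of $n^4$ terms, each depending on at most four coins. By Lemma 4, we obtain $Y$ with

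$$w(Y)-\frac adS(Y)\ge w(y)-\frac ad\Bigl(\frac nd+\frac{136\,n}{d^2}\Bigr).$$

Third, run the process of Lemma 1 from $Y$. In every step, choose the outcome with the larger value of $w(z)-\frac bd\Phi_Y(z)$. This function is convex along the segment, so its value never decreases. By Lemma 5 and (5), the final matrix $z$ satisfies

$$w(z)-\frac{k(z)}d\ \ge\ w(z)-\frac adS(Y)-\frac bd\Phi_Y(z)\ \ge\ w(y)-\beta_d\,n .$$

Fourth, for every edge of $H(z)$, mark one of its two directed edges that has value at most $1/d$. Decrease the weight of every marked edge by one, and compute a cycle cover $C$ of maximum modified weight in the support of $z$. Its modified weight is at least that of $z$, which is at least $w(z)-k(z)/d$. Every 2-cycle of $C$ contains a marked edge, and the claim follows. □

With $w=0$, Lemma 8 finds the cycle cover promised by Theorem 6 for a $d$-regular graph. For general weights, it remains to remove the 2-cycles.

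**Theorem 9** *Let all weights lie in $[0,1]$. Given a fractional cycle cover $y$ with entries at most $1/d$, we can deterministically compute in polynomial time a 3-cycle cover of weight at least*

$$w(y)-\bigl(1+O(d^{-1/4})\bigr)\frac n{d^2}-1 .$$

*Conversely, for every $d\ge3$ and every multiple $n$ of $d^2+1$, there are weights in $\{0,1\}$ and such a $y$, optimal for the linear program of [5], for which every 3-cycle cover has weight at most $w(y)-n/(d^2+1)$.*

**PROOF.** Let $C$ be the cycle cover from Lemma 8. If $t(C)=0$, we output it. If $t(C)\ge2$, we delete one edge from every 2-cycle and join the resulting paths into a single cycle of length at least four. If $t(C)=1$, we delete one edge of the 2-cycle and one edge of another cycle, and join the two paths into one cycle. In every case, we get a 3-cycle cover of weight at least $w(C)-t(C)-1$.

For the converse, give weight one to the edges of the graph in Theorem 7 and weight zero to all other edges. The uniform solution $y$ is feasible and has weight $n$, so it is optimal.

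Suppose that a 3-cycle cover leaves every node of some copy of $G_d$ through an edge of weight one. These edges form a cycle cover of that copy, and hence contain a 2-cycle, which is impossible. So every 3-cycle cover loses at least one unit of weight per copy. □
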